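# Semidefinite Optimization at Fixed Accuracy with Fewer Quantum Queries than Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods for semidefinite optimization read their iterates by tomography, which takes about $n^2$ queries for matrices of order $n$. This article shows that this cost can be beaten polynomially at every fixed accuracy. The data are assumed to be block-encoded, and the constraint map, the right-hand side, the objective and some primal-dual optimal solution are assumed to have norm at most one in the Euclidean geometry. For every $\epsilon>0$ there is a $\delta>0$ such that $\mathcal O(n^{2-\delta})$ queries suffice to estimate the optimal value within $\epsilon$. The same number suffices to prepare a centered, nearly feasible and nearly optimal interior point as a quantum state, and to block-encode the Newton matrix at that point. No condition number is involved. Only queries are counted, and the $\delta$ obtained is very small. Some decay of $\delta$ is unavoidable: the best exponent tends to 2 as $\epsilon\to0$, even in entanglement-assisted communication.

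**Keywords** Interior point method · Semidefinite optimization · Quantum query complexity · Tomography · Block-encoding

**MSC Codes** 90C22, 90C51, 68Q12

## Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)/n$. Euclidean norms are written $|\cdot|$ and operator norms $\|\cdot\|$. Given a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ with $m\le n^2$, a vector $b\in\mathbb R^m$ and a matrix $C\in\mathcal S^n$, the primal and dual semidefinite optimization (SDO) problems are

$$z^*=\min_X\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max_{(y,S)}\{b^\top y:\ \mathcal A^*y+S=C,\ S\succeq 0\}.\tag{D}$$

The pair is called *normalized* if $\|\mathcal A\|,|b|,|C|\le1$ and there is an optimal solution $(X^*,y^*,S^*)$ with zero duality gap and $|X^*|^2+|y^*|^2\le1$. The factor $1/n$ in the inner product is only a choice of scale, and the Frobenius norm defines an equivalent class.

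Quantum interior point methods (QIPMs) were introduced by Kerenidis and Prakash [17]. Convergent versions for SDO were given by Augustino et al. [3], and Augustino and Terlaky [4] extended them to symmetric cones. These methods prepare each Newton direction as a quantum state and then reconstruct it. In dimension $d$, reconstruction takes $\widetilde\Theta(d)$ queries even at constant accuracy [26], and it is a major part of the practical cost [6]. Augustino and Terlaky leave open whether the next Newton system can be formed without such a classical description.

Nonlinear functions can be applied directly to amplitudes [14, 23], but in general their overheads multiply. For SDO, the direct conversion of the state of a matrix with eigenvalues of order one into a block-encoding loses a factor $n$. Two nested conversions already cost as much as tomography. Other quantum solvers address different regimes. The method of [1] concerns tall linear programs. The multiplicative weights methods [7, 27] depend on trace and $\ell_1$ parameters, which can grow polynomially with $n$ on normalized problems.

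This article proves two statements about normalized problems with block-encoded data.

1. **Tomography is never query-optimal at a fixed accuracy** (Theorem 1). For each $\epsilon>0$ there is a $\delta>0$ such that $\mathcal O(n^{2-\delta})$ queries give $z^*$ within $\epsilon$, the state of an approximately optimal interior point, and a block-encoding of its Newton matrix.
2. **No positive $\delta$ works for all accuracies** (Theorem 2). For each $\delta>0$ there is a constant $\epsilon>0$ such that estimating $z^*$ within $\epsilon$ requires $n^{2-\delta}$ qubits of communication between a party holding $(\mathcal A,C)$ and a party holding $b$.

The first statement counts queries, and no gate bound is claimed. Its $\delta$ is doubly exponentially small in a power of $1/\epsilon$. The underlying iteration keeps exactly centered interior points but takes gradient steps.

The algorithm represents an iterate $X$ by a circuit that produces the phase $e^{i\langle\xi,X\rangle}$ for frequencies $\xi$ too small to reveal $X$. The main step is to show that this representation survives a spectral function of $X$. This rests on the observation that a trace can be collected, as a phase, from the zero-point energy of harmonic oscillators driven by matrix-vector products. The borrowed ingredients are the phase readout of Jordan [16], the restored registers of Ben-Or and Cleve [5], and the classical three-shear factorization of the oscillator, which is also used in [15].

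Earlier quantum lower bounds for convex optimization concern entry queries [27], or evaluation and membership queries at inverse-polynomial accuracy [2, 10]. Well-conditioned linear systems need only polylogarithmic quantum communication [22], in contrast with the second statement. Its proof follows the pattern of iterated hardness amplification [8] and of lifting from degree to communication [24]. It also uses randomized matrix products [18] and harmonic analysis on the sphere, as in [19].

Section "Preliminaries" fixes the model. Section "A Classical Iteration on Centered Points" gives the iteration to be implemented, and section "Technical Results" develops the calculus of phase circuits. The two theorems are proved in sections "A Quantum Method Below the Cost of Tomography" and "The Limiting Exponent."

## Preliminaries

### Notation and Input Model

Unnormalized Schatten norms are written $\|\cdot\|_p$. A *contraction* has operator norm at most one. An error tolerance is denoted by $\zeta$, and $\widetilde{\mathcal O}$ hides powers of $\log(n/\zeta)$. These powers and the multiplicative constants may depend on $\epsilon$. Exponents written $\mathcal O(1)$ are absolute.

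A *block-encoding* of a linear map is a unitary whose top left block, in fixed orthonormal bases, is that map. Vectors are viewed as maps from $\mathbb R$. A *query* is a controlled use of a block-encoding of $\mathcal A$, $b$ or $C$, or of its inverse. All input-independent operations are free.

Infinite-dimensional work registers are used for convenience, and they add no power. After measurements are deferred, the state at each step is a polynomial of bounded degree in the oracle entries and their conjugates. It therefore lies in a fixed finite-dimensional subspace.

### Oscillator Registers

The register of a Euclidean space $V$ is $L^2(V)$. Its position and momentum $q,p$ are called *quadratures*, and its Gaussian ground state is the *vacuum*. The following facts are standard [11].

**(F1)** Gates generated by polynomials of degree at most two in the quadratures act on them by affine symplectic maps. Suppose that a product of such gates acts by $z\mapsto Tz+z_0$ and is applied to the vacuum. Then any commuting family of quadratures is distributed as the corresponding coordinates of $Tg+z_0$, where $g$ has independent $N(0,1/2)$ real coordinates.

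**(F2)** The space $L^2(\mathbb R^d)$ is the direct sum of the $j$-particle spaces $\operatorname{Sym}^j(\mathbb C^d)$. For a unitary $U$, the operator $\Gamma(U)=\bigoplus_jU^{\otimes j}$ acts on $q+ip$ by $U$. The translate of the vacuum by $z\in\mathbb C^d$ is a *coherent state*. Its particle number is Poisson with mean $|z|^2/2$, and its $j$-particle component is proportional to $z^{\otimes j}$.

**(F3)** For a real symmetric contraction $H$,

$$e^{\frac i2q^\top\tan(H/2)q}\;e^{\frac i2p^\top\sin(H)p}\;e^{\frac i2q^\top\tan(H/2)q}=e^{\frac i2(q^\top Hq+p^\top Hp)}=e^{\frac i2\operatorname{tr}H}\,\Gamma(e^{iH}).\tag1$$

To check the first equality, replace $H$ by $tH$ with $0\le t\le1$. Both sides are paths in the metaplectic group that start at the identity and induce the same symplectic maps. The second equality follows by diagonalizing $H$.

### Phase Circuits

**Definition 1** Let $x$ be a vector determined by the input, in a space of dimension at most $n^2$, with $|x|=\mathcal O(1)$. A *phase circuit* for $x$ with *range* $\sigma$ and error $\zeta$ is a measurable family of query circuits $V_\xi$, differing only in their non-query gates, such that

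$$\big\|V_\xi|0\rangle-e^{i\langle\xi,x\rangle}|0\rangle\big\|\le\zeta\qquad\text{whenever }|\xi|\le\sigma n^2 .$$

For $0<a\le1$, the vector $x$ is *$a$-accessible* if the following holds for all $\sigma\in[1/n,1]$ and $\zeta\in(0,1/2)$. A preprocessing algorithm makes $\widetilde{\mathcal O}(\sigma^an^2)$ queries and outputs a classical description of a family of circuits, each making $\widetilde{\mathcal O}(\sigma^an^2)$ queries. With probability at least $1-\zeta$, this family is a phase circuit for $x$ with range $\sigma$ and error $\zeta$.

Calling a phase circuit $t$ times multiplies its range by $t$. The circuit can also be run with $\xi$ computed coherently from commuting quadratures of other registers. On a state in which $\xi$ is out of range with probability $\beta$, the error is at most $\zeta+2\sqrt\beta$.

By the usual hybrid argument, errors add and need only be evaluated on the states of the ideal computation. Every call uses fresh workspace, and its error is taken to be a sufficiently high power of $\zeta/n$. The phrase "with high probability" refers to failure probabilities of the same size. These choices affect only logarithmic factors.

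## A Classical Iteration on Centered Points

The iteration combines primal-dual regularization [12] with the usual smoothing of complementarity [9]. Fix $\epsilon\in(0,1)$ and let $\mu=\epsilon/5$. For $y\in\mathbb R^m$ define

$$W=\mathcal A^*y-C,\quad \phi(W)=(W^2+4\mu^2I)^{1/2},\quad X(y)=\frac{\phi(W)+W}{2\mu},\quad S(y)=\frac{\phi(W)-W}2 .$$

For every $y$, these matrices satisfy

$$X,S\succ0,\qquad XS=\mu I,\qquad \mathcal A^*y+S-C=\mu X.\tag2$$

**Algorithm 1** Iteration on centered points

1. Set $y=0$ and $L=\lceil2\mu^{-2}\ln(2/\mu^2)\rceil$.
2. Repeat $L$ times: $\;y\leftarrow y-\frac\mu2\big(\mathcal AX(y)-b+\mu y\big)$.
3. Return $(X(y),y,S(y))$.

**Lemma 1** *On a normalized problem, the output of Algorithm 1 satisfies (2) and*

$$|\mathcal AX-b|\le3\mu,\qquad|\mathcal A^*y+S-C|\le3\mu,\qquad|\langle C,X\rangle-z^*|\le\tfrac{17}4\mu,\qquad|X|\ge\mu/4 .$$

***Proof*** The scalar function defining $X$ from $W$ has derivative in $(0,1/\mu)$. Hence the Jacobian of $\mathcal AX(y)-b+\mu y$ is symmetric with spectrum in $[\mu,2/\mu]$, and the update contracts distances by $1-\mu^2/2$. Let $\bar y$ be its fixed point, with matrices $\bar X,\bar S$. Then $\mathcal A\bar X-b=-\mu\bar y$.

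Put $w=(\bar X,\bar y)$ and $w^*=(X^*,y^*)$. By (2),

$$\mu-\langle\bar X,S^*\rangle-\langle X^*,\bar S\rangle=\langle\bar X-X^*,\bar S-S^*\rangle=\mu\langle w-w^*,w\rangle .$$

It follows that $|w|^2\le|w|+1$, so $|w|\le2$, and that $0\le\langle\bar X,S^*\rangle\le5\mu/4$. Therefore

$$|\langle C,\bar X\rangle-z^*|=|\langle S^*,\bar X\rangle-\mu\langle y^*,\bar y\rangle|\le13\mu/4.$$

After $L$ steps, $|y-\bar y|\le\mu^2$ and $|X-\bar X|\le\mu$. This gives the first three bounds. Finally, (2) gives $|S|\le4$, and $\mu=\langle X,S\rangle\le4|X|$. □

## Technical Results

The goal of this section is to show that both operations of Algorithm 1, linear maps and $\phi$, preserve accessibility.

### Linear Maps and Readout

**Lemma 2** *Known vectors of bounded norm are 1-accessible. Sums and constant multiples of $a$-accessible vectors are $a$-accessible. If $x$ is $a$-accessible and $A$ is one of the block-encoded maps or its adjoint, then $Ax$ is $(a/2)$-accessible.*

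***Proof*** The first two claims follow by multiplying phases. For the third, let $U$ act on $\mathbb C^d$ and block-encode $A$. Pad $x$ and $\xi$ with zeros, set $\alpha=\sqrt\sigma\,n$, and define on $L^2(\mathbb R^d)$

$$T_1=e^{i\alpha\langle x,q\rangle},\qquad T_2=\Gamma(U)^*e^{i\langle\xi,p\rangle/\alpha}\,\Gamma(U).$$

Conjugation by $T_2$ adds $\operatorname{Re}(U^*\xi)/\alpha$ to $q$. Thus

$$T_2T_1T_2^{-1}T_1^{-1}=e^{i\langle\xi,Ax\rangle}.$$

Apply this product to the vacuum. Every intermediate state is coherent, with displacement $\mathcal O(\alpha|x|+|\xi|/\alpha)=\mathcal O(\alpha)$. With high probability it has $\widetilde{\mathcal O}(\sigma n^2)$ particles, and on such states $\Gamma(U)^{\pm1}$ takes that many controlled queries.

The gates $T_1^{\pm1}$ involve at most $n^2$ coordinates of $q$. By (F1), their frequency $\alpha q$ has norm $\widetilde{\mathcal O}(\sqrt\sigma n^2)$ with high probability. They therefore cost $\widetilde{\mathcal O}(\sigma^{a/2}n^2)$ queries. □

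**Lemma 3** *Let $x$ be $a$-accessible. With high probability:*

*(a) If $x\in\mathcal S^n$ and $1\le B\le n$, then $\widetilde{\mathcal O}(B^{-a}n^2)$ queries give a classical $\hat x\in\mathcal S^n$ with $\|x-\hat x\|\le B$.*

*(b) If $x$ is a scalar, then $\widetilde{\mathcal O}(n^{2-a})$ queries estimate it within $\widetilde{\mathcal O}(1/n)$.*

*(c) If $|x|=\Omega(1)$, then $\widetilde{\mathcal O}(n^{2-a})$ queries prepare the state with amplitudes $x/|x|$, within error $\zeta$.*

***Proof*** Apply $e^{i\alpha\langle x,q\rangle}$ to the vacuum. Measuring $p/\alpha$ gives $x+g/\alpha$, with $g$ as in (F1). In $\mathcal S^n$, the matrix $g$ has Gaussian entries of variance $\mathcal O(n)$, so both $\|g\|$ and $|q|$ are $\widetilde{\mathcal O}(n)$. Taking $\alpha=\widetilde\Theta(n/B)$ proves (a), and taking $\alpha=n$ proves (b). For (c), take $\alpha=1$ and repeat until exactly one particle is observed. By (F2), each trial succeeds with constant probability. □

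The estimate in (a) will be used with $B$ a positive power of $n$. Its error is then much larger than a typical eigenvalue of $x$, and it serves only to remove outliers.

### Exact Matrix-Vector Programs

Fix an $a$-accessible $W\in\mathcal S^n$ and a known $\hat W\in\mathcal S^n$ with $\|W-\hat W\|\le B$, where $1\le B\le n$. Put $E=(W-\hat W)/B$.

For $1\le k\le n$, consider registers for the real space $\mathbb C^{n\times k}$, with inner product $\operatorname{Re}\operatorname{tr}(u^*v)$. For quadratures $u,v$ of distinct registers and $M\in\mathbb C^{n\times n}$, let

$$G_M(u,v)=\exp\big(i\operatorname{Re}\operatorname{tr}(u^*Mv)\big).$$

This gate shifts the quadrature conjugate to $u$ by $\pm Mv$, and the one conjugate to $v$ by $\pm M^*u$. If all quadratures are stacked into one matrix with $k$ columns, the gate acts on the stack by left multiplication. The gate is *elementary* if $M=\pm E$ or $M$ is a known contraction.

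**Definition 2** A *program of size $\ell\ge2$* for $M$ is a product of at most $\ell$ elementary gates, on at most $\ell$ registers, with two properties. It equals $G_M(u,v)$, acting as the identity on the spare registers. The symplectic matrix of each of its initial segments has norm at most $\ell$.

**Lemma 4** *Suppose that $M_1,\dots,M_j$ have programs of size $\ell$. Then $M_1^*$, $-M_1$ and $\sum_iM_i$ have programs of size $(j\ell)^{\mathcal O(1)}$. If the $M_i$ are contractions, so does $M_j\cdots M_1$. The one-register gate $G_{M_1}(v,v)$ also has a program of size $\ell^{\mathcal O(1)}$.*

***Proof*** For the adjoint, exchange $u$ and $v$. For the negative, invert the program, noting that a symplectic matrix and its inverse have the same norm. For sums, concatenate.

For the product, take spare registers with positions $w_1,\dots,w_j$, and set $w_0=v$. The addition $w_i\leftarrow w_i+M_iw_{i-1}$ is a gate $G_{-M_i}$ between the momentum of register $i$ and $w_{i-1}$. Perform these additions in order, apply $G_I(u,w_j)$, and undo the additions. The resulting phase is

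$$\operatorname{Re}\operatorname{tr}\big[u^*(M_j\cdots M_1v+M_j\cdots M_2w_1+\dots+w_j)\big].$$

Repeat this with the first addition omitted and with $G_{-I}$ in place of $G_I$. All terms involving the spare registers cancel exactly.

An initial run of additions acts on positions by $(I-N)^{-1}$, where $N$ is a nilpotent block-subdiagonal contraction. It acts on momenta by $(I-N)^*$. Its norm is thus at most $j+1$. Every initial segment of the whole program is a product of $\mathcal O(1)$ such maps, their inverses, gates $G_{\pm I}$, and one segment of a subprogram. This proves the size bound.

For the last claim, add $v$ to a spare position $w$, apply $G_{M_1}(w,v)$, subtract $v$ from $w$, and apply $G_{-M_1}(w,v)$. □

**Lemma 5** *Consider a sequence of $\mathcal O(1)$ operations applied to the vacuum. Suppose that each is a program of size $\ell$ or a translation by a known matrix $z$ with $\|z\|_4^2=\mathcal O(n\sqrt k)$. The sequence can be executed with error $\zeta$ by $\widetilde{\mathcal O}(\ell^{\mathcal O(1)})$ calls to a phase circuit for $W$ of range $\sqrt{k/n}$.*

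***Proof*** Before any elementary gate, (F1) describes the stack of quadratures by $Tg+z_0$, where $\|T\|\le\ell^{\mathcal O(1)}$ and $\|z_0\|_4^2=\mathcal O(\ell^{\mathcal O(1)}n\sqrt k)$. The Gaussian matrix $g$ has $\mathcal O(\ell n)$ rows and $k$ columns. With high probability,

$$\|g\|_4^2\le\sqrt k\,\|g\|^2=\widetilde{\mathcal O}(\ell n\sqrt k).$$

Only the gates $G_{\pm E}(u,v)$ need queries. Up to a known phase, such a gate is $e^{\pm i\langle\xi,W\rangle}$, where $\xi$ is $n/B$ times the symmetric part of $\operatorname{Re}(vu^*)$. By Hölder's inequality,

$$|\xi|\le\sqrt n\,\|u\|_4\|v\|_4=\widetilde{\mathcal O}(\ell^{\mathcal O(1)})\sqrt{k/n}\;n^2 .$$

Splitting $\xi$ into $\widetilde{\mathcal O}(\ell^{\mathcal O(1)})$ equal parts completes the proof. □

### Traces from Zero-Point Energy

Programs multiply only $k$ columns at a time, whereas a frequency can have full rank. The next lemma removes this obstacle.

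**Lemma 6** *Let $M$ be a contraction with a program of size $\ell$, and let $\Xi\in\mathcal S^n$ be known with $\|\Xi\|_2^2\le k^3$. The phase $e^{i\operatorname{Re}\operatorname{tr}(\Xi M)}$ can be produced with error $\zeta$, and with the workspace restored, by $\widetilde{\mathcal O}(\ell^{\mathcal O(1)})$ calls to a phase circuit for $W$ of range $\sqrt{k/n}$.*

***Proof*** Write $\Xi=\Xi_0+\Xi_1$, where $\Xi_1$ collects the eigenvalues of modulus greater than $k$. Then $\|\Xi_0\|\le k$ and $\operatorname{rank}\Xi_1\le k$.

Factor $\Xi_1=v_0u_0^*$ with $u_0,v_0\in\mathbb R^{n\times k}$ and $\|u_0\|_4^2=\|v_0\|_4^2=\|\Xi_1\|_2\le n\sqrt k$. Bilinearity gives

$$G_M(u+u_0,v+v_0)\,G_{-M}(u+u_0,v)\,G_{-M}(u,v+v_0)\,G_M(u,v)=e^{i\operatorname{Re}\operatorname{tr}(\Xi_1M)} .$$

Lemma 5 applies to this sequence.

For the other part, let $H=(\Xi_0M+M^*\Xi_0)/(2k)$. This Hermitian contraction acts on $\mathbb C^{n\times k}$ as a real symmetric operator of trace $2k\operatorname{tr}H$. By (1), the three gates

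$$G_{\frac12\tan(H/2)}(q,q)\;G_{\frac12\sin H}(p,p)\;G_{\frac12\tan(H/2)}(q,q)\tag3$$

multiply the vacuum by $e^{ik\operatorname{tr}H}=e^{i\operatorname{Re}\operatorname{tr}(\Xi_0M)}$.

Replace the two functions of $H$ by their Taylor polynomials of degree $d$. The operator error is $e^{-\Omega(d)}$. In each of the three ideal states, the squared Frobenius norm of a quadrature has root mean square $\mathcal O(nk)$. The state error is therefore $\mathcal O(nk)e^{-\Omega(d)}$, and $d=\mathcal O(\log(n/\zeta))$ suffices. The Taylor coefficients have modulus at most one, so Lemma 4 provides programs of size $(\ell d)^{\mathcal O(1)}$. Lemma 5 executes them. □

### The Nonlinear Step

**Lemma 7** *There are an integer $t=\widetilde{\mathcal O}(B)$ and a contraction $M$, with a program of size $\widetilde{\mathcal O}(B^{\mathcal O(1)})$, such that*

$$\big\|\phi(W)-\phi(\hat W)-\tfrac t2(M+M^*)\big\|\le\zeta/n^2 .$$

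*The integer and the program are determined by $\hat W$, $B$, $\mu$ and $\zeta$.*

***Proof*** Start from $\sqrt x=\frac2\pi\int_0^\infty x/(x+s^2)\,ds$. Substitute $s=2\mu\sinh u$ and write $\nu=2\mu\cosh u$. This gives

$$\phi(W)-\phi(\hat W)=\frac1\pi\int_{\mathbb R}\tanh^2(u)\,\nu^3\big[(\hat W^2+\nu^2)^{-1}-(W^2+\nu^2)^{-1}\big]\,du .$$

In the strip $|\operatorname{Im}u|\le\pi/4$ one has $\operatorname{Re}\nu^2\ge0$. The integrand is analytic there, with norm $\mathcal O(n^2)e^{-|\operatorname{Re}u|}$. The trapezoidal rule with step $h$ thus has error $\mathcal O(n^2)e^{-\Omega(1/h)}$ [25, Theorem 5.1]. After truncation, $\widetilde{\mathcal O}(1)$ real nodes of total weight $\widetilde{\mathcal O}(1)$ achieve the required accuracy.

At a real node, the resolvent identity shows that $\nu^3[\cdots]$ is the Hermitian part of

$$-iB\cdot\nu(W-i\nu)^{-1}\cdot E\cdot\nu(\hat W-i\nu)^{-1}.\tag4$$

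The last factor is a known contraction. To expand the first resolvent, put $K=B^2/\nu$ and

$$Z=(K+\nu)\big(\hat W-i(K+\nu)\big)^{-1},\qquad N=-Z\,\frac{BE+iK}{K+\nu/2},\qquad\rho=\frac{K+\nu/2}{K+\nu}.$$

Here $Z$ is a known contraction. Since $\|BE+iK\|\le\sqrt{B^2+K^2}\le K+\nu/2$, the matrix $N$ is a contraction, and it has a program of constant size. From $W-i\nu=(K+\nu)Z^{-1}(I-\rho N)$ it follows that

$$\nu(W-i\nu)^{-1}=2(1-\rho)\sum_{j\ge0}\rho^jN^jZ .$$

As $1/(1-\rho)=2+2B^2/\nu^2=\mathcal O(B^2)$, the series can be truncated after $\widetilde{\mathcal O}(B^2)$ terms.

Substitution in (4) and summation over the nodes give a nonnegative combination of products of contractions, with total weight $\widetilde{\mathcal O}(B)$. Let $t$ be this weight rounded up, and let $M$ be the combination divided by $t$. A constant number of applications of Lemma 4 bounds the size of its program. □

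**Proposition 1** *There is an absolute constant $c_0>0$ such that, if $W\in\mathcal S^n$ is $a$-accessible, then $\phi(W)$ is $(c_0a^2)$-accessible.*

***Proof*** Given $\sigma$, set $k=\lceil\sigma^{2/3}n\rceil$. In preprocessing, obtain $\hat W$ from Lemma 3(a), and obtain a phase circuit for $W$ of range $\sqrt{k/n}=\mathcal O(\sigma^{1/3})$.

If $|\xi|\le\sigma n^2$, then $\Xi=\xi/n$ satisfies $\|\Xi\|_2^2\le\sigma^2n^3\le k^3$. By Lemma 7, the number $\langle\xi,\phi(W)\rangle$ is within $\zeta$ of

$$\langle\xi,\phi(\hat W)\rangle+t\operatorname{Re}\operatorname{tr}(\Xi M).$$

The first term is known. The second is produced by $t$ applications of Lemma 6. For an absolute constant $c_1\ge1$, the total number of queries is

$$\widetilde{\mathcal O}\big(B^{-a}n^2+B^{c_1}\sigma^{a/3}n^2\big).$$

The choice $B=\sigma^{-a/(6c_1)}$ proves the claim with $c_0=1/(6c_1)$. □

The circuit approximates the phase of the exact matrix $\phi(W)$, whichever valid $\hat W$ was measured. Circuits built for different ranges therefore represent the same iterate.

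## A Quantum Method Below the Cost of Tomography

**Theorem 1** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let (P)–(D) be normalized, and let $(X,y,S)$ be the centered point of Lemma 1. Each of the following tasks can be performed with $\mathcal O(n^{2-\delta})$ queries and failure probability at most $1/n$.*

*(a) Estimate $z^*$ within $\epsilon$.*

*(b) Prepare the state with amplitudes $X/|X|$, within error $1/n$.*

*(c) Given any $\Lambda\ge\max\{1,\|X\|,\|S\|\}$, implement a block-encoding, with normalization $\mathcal O(\Lambda)$ and error $1/n$, of the Newton matrix*

$$(\Delta X,\Delta y,\Delta S)\mapsto(\mathcal A\Delta X,\ \mathcal A^*\Delta y+\Delta S,\ S\circ\Delta X+X\circ\Delta S),$$

*where $\circ$ is the Jordan product.*

*One may take $\delta=\exp(-\exp(\mathcal O(\epsilon^{-2}\log(2/\epsilon))))$.*

***Proof*** Algorithm 1 consists of $\mathcal O(L)$ Lipschitz operations, so all its intermediate vectors have norm $\mathcal O(1)$. Lemma 2, applied to the scalar 1, shows that $b$ and $C$ are accessible. By Lemma 2 and Proposition 1, each iteration replaces the exponent $a$ by at least an absolute constant times $a^2$. Hence $X$, $S$ and $\langle C,X\rangle$ are $a$-accessible with $a=\exp(-\exp(\mathcal O(L)))$. Parts (a) and (b) follow from Lemmas 1 and 3.

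For (c), apply Lemma 3(a) to $X$ with $B=n^{a/4}$, and set $H=(X-\hat X)/(2B)$ and $k=1$. By (1), the gates (3) act on the one-particle space of the $n$ real-part coordinates as $e^{i\operatorname{tr}H}e^{iH}$. Running their inverse on a second vacuum register cancels the scalar factor.

The proof of Lemma 6 also executes (3) on coherent states of mean particle number one, since Lemma 5 allows this translation. Every one-particle state is $\sqrt e$ times an average, with phases, of such coherent states. The same error bound therefore holds on one-particle states, up to that factor. Thus controlled $e^{\pm iH}$ costs $\widetilde{\mathcal O}(n^{2-a/2})$ queries.

Two results of [13] now apply. First, for $\|H\|\le1/2$, logarithmically many uses of controlled $e^{\pm iH}$ give a block-encoding of $H$. Second, a block-encoded matrix of norm at most $1/(2\gamma)$ can be multiplied by $\gamma\ge1$ with $\widetilde{\mathcal O}(\gamma)$ uses. The sum $X=\hat X+2BH$ has normalization $\mathcal O(\Lambda+B)$, so $\widetilde{\mathcal O}(B)$ uses reduce it to $\mathcal O(\Lambda)$. Including preprocessing, the cost is

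$$\widetilde{\mathcal O}\big(B^{-a}n^2+Bn^{2-a/2}\big)=\widetilde{\mathcal O}\big(n^{2-a^2/4}\big).$$

The same applies to $S$. Jordan multiplication by $X$ is a restriction of $(X\otimes I+I\otimes X)/2$, so the Newton matrix is a sum of constantly many available blocks. Taking $\delta=a^2/5$ completes the proof. □

## The Limiting Exponent

This section shows that the saving in Theorem 1 must vanish as $\epsilon\to0$. For a complex matrix of order $s$, let $|Z|^2=\operatorname{tr}(Z^*Z)/s$. Let $\mathbb H_s$ denote the Hermitian matrices. Give

$$\mathbb E_s=(\mathbb C^{s\times s})^{12}\times\mathbb H_s$$

the norm whose square is the average of the thirteen squared norms. Its real dimension is $25s^2=\dim\mathbb H_{5s}$. For independent Haar unitaries $U=(U_1,\dots,U_{12})$, define

$$\operatorname{Enc}(Z,U)=(U_1,\dots,U_{12},V^*ZV),\qquad V=U_1\cdots U_{12}.$$

This map is affine in $Z$ and sends unit vectors to unit vectors. All $L^2$ norms below refer to the uniform probability measure on a unit sphere.

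### Two Estimates for the Encoding

**Lemma 8** *Let $h$ be a Hilbert-space-valued $L^2$ function on the sphere of $\mathbb H_{5s}$, with no spherical harmonics of degree below $\ell\ge1$. Let $Z$ be uniform on the sphere of $\mathbb H_s$, and let $Q:\mathbb E_s\to\mathbb H_{5s}$ be a Haar random isometry. For an absolute constant $c$,*

$$\mathbf E_{Z,Q}\big\|\mathbf E_Uh(Q\operatorname{Enc}(Z,U))\big\|\le(c\ell/s^2)^{\ell/4}\|h\|_{L^2}.$$

***Proof*** Let $t$ be the inner product of two independent encodings of the same $Z$. By the addition theorem, the mean square of the norm on the left is $\sum_j\|h_j\|_{L^2}^2\,\mathbf EP_j(t)$. Here $h_j$ is the harmonic component of degree $j$, and $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.

Laplace's formula states that $P_j(t)=\mathbf E(t+i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in dimension $25s^2-1$. The base has modulus at most one. Hence $|P_j(t)|\le\mathbf E(|t|+|\omega|)^\ell$ for all $j\ge\ell$.

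The variable $13t$ is a sum of twelve terms $\operatorname{Re}\operatorname{tr}(g)/s$ and one term $\langle gZg^*,Z\rangle$, where each $g$ is Haar distributed. Given $g$, the last term is 2-Lipschitz in $Z$ and has mean $|\operatorname{tr}g|^2/s^2\le|\operatorname{tr}g|/s$. Concentration on the unitary group and on the sphere [21, Chapter 5] bounds the $L^\ell$ norms of all these terms, and of $\omega$, by $\mathcal O(\sqrt\ell/s)$. □

The group $\mathrm U(s)$ acts on $\mathbb H_s$ by conjugation. Let $V_\lambda$ be its irreducible representation with highest weight $\lambda$, dimension $d_\lambda$ and character $\chi_\lambda$. Let $\mathcal H_{j,\lambda}$ be the $\lambda$-isotypic part of the spherical harmonics of degree $j$.

By Cauchy's formula, the homogeneous polynomials of degree $j$ form the representation $\bigoplus_\nu V_\nu\otimes V_\nu^*$, summed over partitions $\nu$ of $j$ with at most $s$ parts. The multiplicity of $V_\lambda$ in $V_\nu\otimes V_\nu^*$ equals that of $V_\nu$ in $V_\nu\otimes V_\lambda$, which is at most $d_\lambda$. Thus

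$$\dim\mathcal H_{j,\lambda}\le2^jd_\lambda^2.\tag5$$

Each weight that occurs has the form $(\alpha_1,\alpha_2,\dots,-\beta_2,-\beta_1)$, where $\alpha,\beta$ are partitions of the same integer, at most $j$. There are at most $4^j$ such weights.

**Lemma 9** *Let $P$ be a real polynomial of degree at most $T$ with $|P|\le1$ on the sphere of $\mathbb E_s$. Let $f(Z)=\mathbf E_UP(\operatorname{Enc}(Z,U))$. For $1\le j\le T$, the component $f_{j,\lambda}$ of $f$ in $\mathcal H_{j,\lambda}$ satisfies*

$$d_\lambda\|f_{j,\lambda}\|_{L^2}\le\big(5(T/j)^{24}\big)^j.$$

***Proof*** Average $P$ over the isometries

$$(U_1,\dots,U_{12},Y)\mapsto(U_1g_1,\ g_1^*U_2g_2,\ \dots,\ g_{11}^*U_{12}g_{12},\ g_{12}^*Yg_{12}),\qquad g_t\in\mathrm U(s).$$

The resulting polynomial has the same degree bound and the same bound on the sphere. It equals $f(VYV^*)$ when the $U_t$ are unitary.

Let $H$ be real and diagonal, and let $|Y|=1$. Replace $U_{2t-1}$ by $U_{2t-1}e^{izH}$ and $U_{2t}$ by $e^{izH}U_{2t}$, for $t=1,\dots,6$. Continue analytically from real $z$ to $z=i$.

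In the complexification of $\mathbb E_s$, the argument becomes $u+iw$, where $u\perp w$, $|u|^2-|w|^2=1$ and $|w|\le|\sinh H|$. This point lies on the complexification of a great circle, at imaginary angle $\operatorname{arsinh}|w|$. On that circle the averaged polynomial is a trigonometric polynomial of degree at most $T$, bounded by one. Consequently,

$$|f(V'YV'^{-1})|\le e^{T|\sinh H|},\qquad V'=\prod_{t=1}^6U_{2t-1}e^{-2H}U_{2t}.$$

Square this inequality and average over $Y$ and $U$. By Schur's lemma, each of the six factors multiplies the squared norm of the $\lambda$-isotypic component by $\chi_\lambda(e^{4H})/d_\lambda$. Hence

$$\|f_{j,\lambda}\|_{L^2}^2\,\big(\chi_\lambda(e^{4H})/d_\lambda\big)^6\le e^{2T|\sinh H|}.\tag6$$

It remains to choose $H$. The representation $V_\lambda$ embeds in a tensor product of exterior powers and their duals, one for each column of $\alpha$ and $\beta$. Since $\binom sr\le\prod_{i\le r}s/i$, this gives

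$$d_\lambda\le\prod_i(s/i)^{\alpha_i+\beta_i}.$$

Set $\theta=(j/T)^2$ and define $h_i$ by $e^{2h_i}=\max\{1,\theta(s/i)^{3/4}\}$. Put $h_i$ in $H$ at the position of each nonzero $\alpha_i$, put $-h_i$ at the position of each nonzero $-\beta_i$, and put zero elsewhere.

The bound $\sum_{i\le s}(s/i)^{3/4}\le4s$ gives $|\sinh H|^2\le2\theta$. The highest weight alone contributes at least $\theta^{4j}d_\lambda^{3/2}$ to $\chi_\lambda(e^{4H})$. Substitution in (6) yields $d_\lambda^{3/2}\|f_{j,\lambda}\|_{L^2}\le e^{\sqrt2j}(T/j)^{24j}$. □

### A Hard Distribution

Fix $\delta\in(0,1)$. Choose an integer $K$ with $1.01^K\delta>2$, and let $J=2K+1$ and $s_i=5^{i-1}s$. Starting from $x_0=\pm I\in\mathbb H_s$, define

$$Z_i=Q_ix_{i-1}\in\mathbb H_{s_i}\quad(1\le i\le J+1),\qquad x_i=\operatorname{Enc}(Z_i,U^{(i)})\quad(1\le i\le J).$$

The $Q_i$ are Haar random isometries, and all random choices are independent. Alice receives $Q_1,\dots,Q_{J+1}$, and Bob receives $Z_{J+1}$. Protocols are assumed to depend measurably on their inputs.

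**Proposition 2** *An entanglement-assisted protocol that exchanges at most $s^{2-\delta}$ qubits distinguishes $x_0=I$ from $x_0=-I$ with advantage $o(1)$ as $s\to\infty$.*

***Proof*** Let $F_i(x)$ be the acceptance probability when $x_i=x$, with $Q_1,\dots,Q_i$ fixed and all later choices averaged out. Put $T_k=s^{2-1.01^k\delta}$. The claim is that, for $0\le k\le K$, the function $F_{2K-2k}$ is within $o(1)$ of a polynomial of degree at most $T_k$. The approximation is uniform in $x$ and in the fixed isometries.

For $k=0$, use the factorization of quantum protocols [20]. The acceptance probability is an inner product of a vector depending on Alice's input with a vector $h(Z_{J+1})$, both of norm $2^{\mathcal O(T_0)}$. Substitute

$$Z_{J+1}=Q_{J+1}\operatorname{Enc}(Q_Jx,U)$$

and average. The harmonics of $h$ of degree at most $T_0$ give a polynomial in $x$ of degree at most $T_0$. Since $Q_Jx$ is uniform, Lemma 8 bounds the remainder by $2^{\mathcal O(T_0)}(cT_0/s^2)^{T_0/4}=o(1)$.

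For the inductive step, suppose that $F_{i+2}$ is approximated by $P$ of degree at most $T_k$, so that $|P|\le2$ on the sphere. With $f$ defined from $P$ as in Lemma 9,

$$F_i(x)=\mathbf E_{Q_{i+1},Q_{i+2},U}\,f\big(Q_{i+2}\operatorname{Enc}(Q_{i+1}x,U)\big)+o(1).$$

Here $f$ depends on $Q_1,\dots,Q_{i+2}$ but not on $U$. Its harmonics of degree at most $T_{k+1}$ again give a polynomial in $x$ of that degree.

Expand each remaining $f_{j,\lambda}$ in a fixed orthonormal basis of $\mathcal H_{j,\lambda}$. Lemma 9 bounds the coefficient vector for every choice of the isometries. Apply Cauchy–Schwarz, and apply Lemma 8 to the vector of basis functions, whose $L^2$ norm is bounded by (5). Summing over $\lambda$ and $j$ bounds the remainder by

$$\sum_{T_{k+1}<j\le T_k}\Big(c'\,(T_k/j)^{24}(j/s^2)^{1/4}\Big)^j\le\sum_{j\ge1}\big(c's^{-\delta/100}\big)^j=o(1).$$

This proves the claim. Since $T_K<1$, the function $F_0$ is within $o(1)$ of a constant. □

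### Decoding by Semidefinite Optimization

**Theorem 2** *For every $\delta>0$ there is an $\epsilon>0$ such that the following holds for all sufficiently large $n$. Suppose that Alice holds $(\mathcal A,C)$ and Bob holds $b$ for a normalized problem of order $n$. Every entanglement-assisted protocol that estimates $z^*$ within $\epsilon$, with probability at least $2/3$, exchanges at least $n^{2-\delta}$ qubits in the worst case.*

***Proof*** Use the distribution above with $\delta/2$ in place of $\delta$, assuming without loss of generality that $\delta<1$. Constants in this proof depend only on $\delta$. Each $Z_i$ is a uniform unit vector, so its operator norm tends to 2 in probability. With probability $1-o(1)$, therefore, $\|Z_i\|\le3$ for all $i$. Assume this event.

*The equations.* Introduce $v_{it},v_{it}'\in\mathbb H_{2s_i}$ for $i\le J$ and $t\le12$, together with $v_{J+1}\in\mathbb H_{s_{J+1}}$. Collect them in a block-diagonal matrix $v$, constrained by $-I\preceq v\preceq I$.

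Let $D^+_{it}$ and $D^-_{it}$ be the upper and lower diagonal blocks of $3(v_{it}-v_{it}')$. Define the linear expressions

$$\hat Z_i=D^+_{i1},\qquad\hat Z_{J+1}=3v_{J+1},\qquad(\hat U_{i1},\dots,\hat U_{i,12},D^+_{i,13})=Q_{i+1}^{-1}\hat Z_{i+1}.$$

With $\Pi(U)=\frac12\begin{pmatrix}I&U\\U^*&I\end{pmatrix}$, consider the equations

$$\hat Z_{J+1}=Z_{J+1},\qquad v_{it}+v_{it}'=2\Pi(\hat U_{it}),\qquad D^-_{it}=D^+_{i,t+1}.\tag7$$

Write them as $\mathcal Lv+h=0$. The map $\mathcal L$ depends only on Alice's input, and $h$ depends only on Bob's.

*An exact solution.* Let $U_{it}$ be the components of $U^{(i)}$. Put $Y_{i0}=Z_i$ and $Y_{it}=U_{it}^*Y_{i,t-1}U_{it}$. The projection $\Pi=\Pi(U_{it})$ commutes with $\operatorname{diag}(Y_{i,t-1},Y_{it})$. Set $v_{J+1}=Z_{J+1}/3$ and

$$v_{it},\,v_{it}'=\Pi\pm\tfrac13(I-\Pi)\operatorname{diag}(Y_{i,t-1},Y_{it}).$$

These matrices are contractions, they satisfy (7), and they give $\hat Z_1=Z_1$.

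*Stability.* Suppose that $-I\preceq v\preceq I$ and $\|\mathcal Lv+h\|_1/s\le\eta$. Call a matrix *small* if its norm $|\cdot|$ is bounded by a function of $\eta$ that is independent of $s$ and tends to zero with $\eta$. A matrix $Y$ with bounded operator norm is small whenever $\|Y\|_1/s$ tends to zero in this sense. In particular, $\hat Z_{J+1}-Z_{J+1}$ is small.

Assume that $\hat Z_{i+1}-Z_{i+1}$ is small. Then so are all $\hat U_{it}-U_{it}$ and $D^+_{i,13}-Y_{i,12}$. Now descend through $t=12,\dots,1$. If $D^+_{i,t+1}-Y_{it}$ is small, the third equation makes $D^-_{it}-Y_{it}$ small.

The second equation makes $\operatorname{tr}[\Pi(2I-v_{it}-v_{it}')]/s$ tend to zero with $\eta$. Both $I-v_{it}$ and $I-v'_{it}$ lie between $0$ and $2I$, so their products with $\Pi$ are small. Thus $v_{it}-v'_{it}$ differs by a small matrix from its conjugate by $2\Pi-I$. The upper left block shows that $D^+_{it}-U_{it}D^-_{it}U_{it}^*$ is small, and hence so is $D^+_{it}-Y_{i,t-1}$.

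By induction, there is a constant $\eta>0$ for which $|\hat Z_1-Z_1|\le1$.

*The gap.* Consider

$$\min_{-I\preceq v\preceq I}\ \frac\eta6\langle Q_1I,\hat Z_1\rangle+\frac1s\|\mathcal Lv+h\|_1.\tag8$$

If $x_0=-I$, the exact solution has value $-\eta/6$. If $x_0=I$, every feasible point has nonnegative value. Indeed, a penalty at most $\eta$ forces the first term to be nonnegative, and the first term is always at least $-\eta$.

*Standard form.* Write the first term of (8) as $\operatorname{tr}(gv)/s$. Problem (8) is the minimization of $\operatorname{tr}[g(X_1-X_2)/2]/s+\operatorname{tr}(X_3+X_4)/s$ over $X_1,\dots,X_4\succeq0$, subject to

$$X_1+X_2=2I,\qquad X_3-X_4-\mathcal L(X_1-X_2)/2=h .$$

Let $(v,u)$ be a saddle point of $\operatorname{tr}[u(\mathcal Lv+h)]+\operatorname{tr}(gv)$ over Hermitian contractions. A primal optimal solution is given by $I\pm v$ and the positive and negative parts of $\mathcal Lv+h$. The multipliers $-\frac12\big((g+\mathcal L^*u)^2\big)^{1/2}$ and $u$ are dual feasible and have the same value. The operator norm of the constraint map, and the norms $|\cdot|$ of the data and of these solutions, are bounded by constants.

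Take real representations, place the blocks on one diagonal, and pad with zeros to order $n=\Theta(s)$. Rescaling by constants gives a normalized problem, with $(\mathcal A,C)$ held by Alice and $b$ by Bob. The two cases remain separated by a positive constant. Let $\epsilon$ be one third of it. Proposition 2 then requires more than $s^{2-\delta/2}\ge n^{2-\delta}$ qubits for large $n$. □

**Corollary 1** *Let $\gamma(\epsilon)$ be the infimum of all $\gamma$ such that $\mathcal O(n^\gamma)$ queries estimate $z^*$ within $\epsilon$ on normalized problems. Then $\gamma(\epsilon)<2$ for every $\epsilon\in(0,1)$, and $\gamma(\epsilon)\to2$ as $\epsilon\to0$.*

***Proof*** The first claim is Theorem 1. For the second, Alice can run a query algorithm herself and send the query register to Bob whenever $b$ is queried. Each query costs $\mathcal O(\log n)$ qubits, so Theorem 2 applies. □

## Conclusion

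On normalized SDO problems at fixed accuracy, the optimal value, a centered approximate solution and its Newton matrix can all be obtained with polynomially fewer queries than one classical readout of an iterate. The exponent of tomography is recovered exactly in the limit of high accuracy.

Three questions remain. The rate at which $\gamma(\epsilon)$ approaches 2 is not determined here. The algorithm uses $\Omega(n^2)$ oscillator coordinates and unrestricted non-query operations, so it is open whether the saving can be realized in gate count. Finally, the proofs treat a single semidefinite cone, and products of many small symmetric cones would need a separate argument.
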